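# Excess masses and minimum volume convex sets – rates of convergence for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

We consider $n$ independent observations from an arbitrary probability measure $F$ on $\mathbf R^d$, with $d\ge2$ fixed. The convex sets need not form a Glivenko–Cantelli class for $F$. Nevertheless, the empirical excess mass over convex sets, or over unions of a fixed number of them, converges uniformly in the level and in $F$. The rate is $n^{-1/2}$ for $d=2$, $n^{-1/2}\log n$ for $d=3$ and $n^{-2/(d+1)}$ for $d\ge4$, and it is exact apart from the logarithm. This yields tests for the number of convex clusters that hold their level in finite samples.

We then determine how well a convex-valued estimator can attain the largest mass carried by a convex set of given volume. If the relative error in volume may be as large as the error in mass, the minimax rate over all $F$ is, up to a factor $(\log n)^2$, equal to $n^{-9/19}$ for $d=2$, $n^{-4/9}$ for $d=3$ and $n^{-2/(d+1)}$ for $d\ge4$. If no error in volume is allowed, it is exactly $n^{-2/5}$ for $d=2$ and $n^{-1/3}$ for $d=3$. For $d\ge4$ we obtain in this last problem polynomial upper and lower bounds which do not match.

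*AMS subject classifications.* Primary 62G05, 62C20; secondary 62H30, 52A27.

*Key words and phrases.* Excess mass, concentration function, minimum volume set, multimodality, convex sets, distribution-free bounds.

## 1. Introduction

The excess mass approach of Hartigan (1987) and Müller and Sawitzki (1991) locates concentrations of mass by weighing the probability of a set against its volume. Its general theory is due to Polonik (1995). Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathbf R^d$, $d\ge2$, let $F_n$ be their empirical measure, and write $|C|$ for Lebesgue measure. Let $\mathcal C$ be the class of closed convex sets of finite volume, including $\emptyset$, and $\mathcal C_m$ the class of unions of $m$ such sets. With $H_\lambda(C)=F(C)-\lambda|C|$, the *excess mass* and the *concentration function* are

$$E_m(\lambda)=\sup\{H_\lambda(C):C\in\mathcal C_m\},\qquad Q(v)=\sup\{F(C):C\in\mathcal C,\ |C|\le v\},$$

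for $\lambda,v\ge0$. Replacing $F$ by $F_n$ gives $H_{n,\lambda}$, $E_{n,m}$ and $Q_n$. Maximizers of $H_{n,\lambda}$ estimate density contour clusters, and differences $E_{n,m}-E_{n,k}$ indicate multimodality. The inverse of $Q$ is the generalized quantile function of Einmahl and Mason (1992), that is, the volume of the smallest convex set with prescribed mass.

The purpose of these methods is to replace analytic assumptions by assumptions about shape. Their theory, however, rests on the inequality

$$\sup_\lambda|E_{n,1}(\lambda)-E_1(\lambda)|\le\|F_n-F\|_{\mathcal C}:=\sup_{C\in\mathcal C}|F_n(C)-F(C)|\tag{1.1}$$

(Polonik (1995), Lemma 2.2), on its analogue for $Q$, and on entropy bounds that depend on $F$. The right-hand side of (1.1) equals 1 if $F$ is uniform on a sphere. Example 2.1 shows that it has no uniform rate even among bounded densities with convex contours. Results obtained from it therefore need quantitative conditions on the density and its tails.

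We show that such conditions can be dropped altogether, and we determine what this costs. Only nearly optimal sets matter. For such a set, optimality itself limits the mass that can lie just outside it, and this information takes the place of a bound on the density. The resulting worst-case rates over all $F$ are as follows.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Empirical excess mass | $n^{-1/2}$ | $n^{-1/2}$, up to $\log n$ | $n^{-2/(d+1)}$ |
| Convex set of maximal mass, exact volume | $n^{-2/5}$ | $n^{-1/3}$ | polynomial, exponent not determined |
| The same with a volume tolerance, up to $(\log n)^2$ | $n^{-9/19}$ | $n^{-4/9}$ | $n^{-2/(d+1)}$ |

The first row concerns the estimator $E_{n,m}$. The other rows are minimax rates over convex-valued estimators. No claim is made about computing time.

Section 2 treats the excess mass. Section 3 treats the concentration function, and Section 4 returns to it with a tolerance in the volume. Tests are discussed in Section 5, and the proofs are collected in Section 6.

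We end the introduction with the related literature. Minimum volume sets were studied under regularity conditions on $F$ by Sager (1979), Einmahl and Mason (1992) and Polonik (1997). For rates and limit laws of contour estimators see Tsybakov (1997), Berthet and Einmahl (2022) and the survey by Brunel (2018). Kur, Dagan and Rakhlin (2019) and Han (2021) bound empirical processes over convex sets in higher dimensions for bounded or log-concave densities. The distribution-free guarantees for minimum volume sets of Scott and Nowak (2006) and Gao, Shan, Srinivas and Vijayaraghavan (2025a, b) use classes of finite VC dimension, or sieves of them. Gao et al. (2025a) also show that no such guarantee is possible against all measurable sets. The convex sets lie between these two cases.

Several ingredients of our proofs have precedents. Diakonikolas, Kane and Stewart (2017) replace convex level sets by polytopes to obtain VC classes for log-concave densities. Paying for the fluctuation of a candidate with its own suboptimality is the offset principle of Liang, Rakhlin and Sridharan (2015). Lower bounds built from disjoint caps go back to Dudley (1974). The published theorems that we use are stated at the start of Section 6.

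Throughout, $n\ge2$, and $A,a$ denote positive constants that depend only on $d$ (and on $m$ where it occurs). They may change from line to line. We put

$$p=\frac{d-1}2,\qquad b=\frac{d-1}{d+1},\qquad q=\Big\lfloor\frac d2\Big\rfloor,\qquad r=q(p+1),\qquad s=q+p+1 .$$

## 2. The empirical excess mass

We first show that (1.1) gives no uniform result, even in the model of convex contours.

**Example 2.1:** Let $F$ be the average of the uniform distributions on the nested rectangles $R_j=[0,L^j]\times[0,L^{2j}]$, $j=1,\dots,J$. Its density is bounded and has rectangular contours. Fix $n$ and $J$ and let $L\to\infty$. Suppose that component $j$ contributes no observation, and rescale $R_j$ to the unit square. Observations from earlier components then tend to the origin, and those from later components have $x/y\to0$. So the convex hull of the sample lies in a half-plane $x\le o(1)(1+y)$ and covers a vanishing part of $R_j$. Its $F$-mass is therefore at most $n/J+o(1)$. Hence the supremum of $\mathbf E\|F_n-F\|_{\mathcal C}$ over these densities is 1 for every $n$.

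A member of $\mathcal C$ is either a convex body or *flat*, that is, contained in a hyperplane. For a convex body $K$, let $K^\varepsilon$ be its dilate by the factor $1+\varepsilon$ about its centroid. For a nonempty flat $K$, let $K^\varepsilon$ be a hyperplane containing it, and let $\emptyset^\varepsilon=\emptyset$. On $\mathcal C_m$ we apply this operation to each of the $m$ pieces. Maximizers of $H_{n,\lambda}$ exist, since only convex hulls of observations need be considered. Let

$$\beta_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 2.2:** *Let $F$ be any probability measure on $\mathbf R^d$ and let $A\beta_n\le\varepsilon\le1$. With probability at least $1-e^{-an\varepsilon^2}$, the following hold for all $\lambda\ge0$:*

*(i) $|E_{n,m}(\lambda)-E_m(\lambda)|\le\varepsilon$.*

*(ii) Every maximizer $\Gamma$ of $H_{n,\lambda}$ over $\mathcal C_m$ satisfies $H_\lambda(\Gamma^\varepsilon)\ge E_m(\lambda)-A\varepsilon$.*

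**Remarks:** (i) The rate in part (i) is exact, apart from the logarithm for $d=3$. Let $F$ be uniform on a ball of volume 1, so that $E_m(1)=0$. Then $E_{n,m}(1)$ is at least the volume missed by the convex hull of the sample, whose mean has order $n^{-2/(d+1)}$ (Bárány and Larman (1988)). It is also at least the positive part of $F_n-F$ at a half-ball, whose mean has order $n^{-1/2}$.

(ii) The dilation in part (ii) cannot be omitted. If $F$ is uniform on a sphere, every convex hull of observations has $F$-mass zero.

## 3. The empirical concentration function

Since $E_1(\lambda)=\sup_v(Q(v)-\lambda v)$, the excess mass only sees the concave majorant of $Q$. The function $Q$ itself may be arbitrarily steep, so a circumscribed polytope, however close, is not an admissible substitute for a convex set. The following result pays for the additional volume by cutting off a single light cap.

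**Proposition 3.1:** *Let $K$ be a convex body, $G$ a probability measure and $0<\delta<1$. There is an intersection $P$ of at most $A\delta^{-r}$ closed halfspaces with*

$$|P|\le|K|\qquad\text{and}\qquad G(K\setminus P)\le\delta .$$

**Theorem 3.2:** *Let $An^{-1/(1+r)}\le\varepsilon\le1$. There is a class of convex polyhedra, depending only on $d$ and $\varepsilon$, with the following property. Let $\hat K_v$ maximize $F_n$ over its members of volume at most $v$. Then for every $F$, with probability at least $1-e^{-an\varepsilon^2}$,*

$$|Q_n(v)-Q(v)|\le\varepsilon\quad\text{and}\quad F(\hat K_v)\ge Q(v)-\varepsilon\qquad\text{for all }v\ge0 .$$

In particular, $Q_n\to Q$ uniformly with probability 1 for every $F$.

**Theorem 3.3:** *The following hold for all sufficiently large $n$, with suprema over all $F$.*

*(a) $\sup_F\mathbf E\sup_v|Q_n(v)-Q(v)|\ge an^{-1/s}$.*

*(b) Every estimator $\hat K\in\mathcal C$ with $|\hat K|\le1$ has $\sup_F\mathbf E[Q(1)-F(\hat K)]\ge an^{-1/s}$.*

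*(c) Every estimator $\hat Q$ has $\sup_F\mathbf E\sup_v|\hat Q(v)-Q(v)|\ge a(n\log n)^{-1/s}$.*

**Remarks:** (i) We have $s=1+r=5/2$ for $d=2$ and $s=1+r=3$ for $d=3$. In these dimensions $\hat K_v$ attains the minimax rate, and $Q_n$ attains it up to a logarithm. For $d\ge4$ we have $s<1+r$, and we have not found the exact exponent.

(ii) The volume may be chosen from the data. Let $\alpha+3\varepsilon\le1$, and take the smallest $v$ with $Q_n(v)\ge\alpha+2\varepsilon$. On the event of Theorem 3.2, $\hat K_v$ has mass at least $\alpha$, and its volume does not exceed that of any convex set of mass at least $\alpha+3\varepsilon$.

## 4. The concentration function with a tolerance in the volume

For minimum volume sets it is customary to allow an error in both mass and volume (Scott and Nowak (2006)). We measure the error in volume on the relative scale, which is affinely invariant. In this form the problem can be solved in every dimension. Let

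$$\rho_n=\begin{cases}n^{-9/19},&d=2,\\ n^{-4/9},&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 4.1:** *(a) Let $\varepsilon=A\rho_n(\log n)^2$. There are estimators $\tilde K_v\in\mathcal C$ with $|\tilde K_v|\le(1+\varepsilon)v$ such that for every $F$, with probability at least $1-1/n$, we have for all $v\ge0$*

$$F(\tilde K_v)\ge\max\{Q(v),Q_n(v)\}-\varepsilon,$$

$$Q_n(v)\le Q((1+\varepsilon)v)+\varepsilon,\qquad Q(v)\le Q_n((1+\varepsilon)v)+\varepsilon .$$

*(b) For all sufficiently large $n$, every estimator $\hat K\in\mathcal C$ with $|\hat K|\le1+a\rho_n$ has*

$$\sup_F\mathbf E[Q(1)-F(\hat K)]\ge a\rho_n .$$

**Remark:** The rate is the larger of $n^{-2/(d+1)}$ and $n^{-1/(2+b^2)}$. The first term comes from caps that contain no observation. The second has the following origin. A convex body can carry about $\varepsilon^{-b}$ spikes, each with more volume than the tolerance, so that an estimator has to choose among them. In our construction they carry mass about $\varepsilon^{2b/(d+1)}$ in total, since with more mass it would pay to cut away part of the body and include them all. Choosing well then takes $\varepsilon^{-b}\varepsilon^{2b/(d+1)}\varepsilon^{-2}=\varepsilon^{-2-b^2}$ observations.

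The upper bound combines Proposition 3.1 with a second geometric fact. Mass near a convex body can either be cut off by few halfspaces, or a definite part of it can be absorbed at little cost in volume. Put $\kappa=\max\{1,p\}$.

**Proposition 4.2:** *There is a constant $A_0=A_0(d)$ with the following property. Let $K$ be a convex body, $0<\delta\le1/2$ and $A_0\delta^{-b}\le M\le\delta^{-\kappa}$. Suppose that the probability measure $G$ gives mass at most $1/M$ to every open halfspace disjoint from $K$. Then some convex body $K'\supset K$ satisfies*

$$|K'|\le(1+\delta)|K|\qquad\text{and}\qquad G(K')\ge aM\delta^\kappa/\log M .$$

## 5. Tests for the number of convex clusters

Let $1\le k<m$, and put

$$T(F)=\sup_{\lambda\ge0}\,(E_m(\lambda)-E_k(\lambda)),\qquad T_n=T(F_n).$$

We have $T(F)=0$ whenever $F$ has a density whose contour clusters at positive levels belong to $\mathcal C_k$, up to null sets. For $k=1$ this is unimodality with convex contours. The statistic $T_n$ is that of Polonik (1995, Section 5), who suggested calibrating it for large $n$ under a uniform distribution. Theorem 2.2 controls $T_n$ over the whole null hypothesis.

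An explicit critical value can be obtained by splitting a sample of size $2n$, in the manner of Wasserman, Ramdas and Balakrishnan (2020). From the first half, compute a level $\hat\lambda$ at which $T_n$ is attained and a maximizer $\Gamma$ of $H_{n,\hat\lambda}$ over $\mathcal C_m$. With primes referring to the second half, let

$$S_n=H'_{n,\hat\lambda}(\Gamma^\varepsilon)-E'_{n,k}(\hat\lambda),\qquad c_\alpha=\sqrt{2\log(1/\alpha)/n}.$$

**Theorem 5.1:** *Let $A\beta_n\le\varepsilon\le1$ and $0<\alpha<1$. For every $F$:*

*(a) $\mathbf P(|T_n-T(F)|>2\varepsilon)\le2e^{-an\varepsilon^2}$.*

*(b) If $T(F)=0$, then $\mathbf P(S_n>c_\alpha)\le\alpha$.*

*(c) If $T(F)>c_\alpha+A\varepsilon$, then $\mathbf P(S_n>c_\alpha)\ge1-4e^{-an\varepsilon^2}$.*

## 6. Proofs

Let $B$ be the closed unit ball. By John's theorem, every convex body has an affine image between $B$ and $dB$. We use the following published results.

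**(G1)** (Dudley (1974), Bronshtein (1976).) Let $0<\eta\le1$. Every nonempty compact convex $D\subset dB$ lies in the interior of a polytope $P\subset D+\eta B$ with at most $A\eta^{-p}$ facets. These polytopes can be taken from a fixed family of at most $\exp(A\eta^{-p})$ members.

**(G2)** (Shallow cutting lemma, Matoušek (1992).) Given finitely many hyperplanes and $0<\delta<1$, a bounded cell of their arrangement can be covered by at most $A\delta^{-q}$ simplices such that the interior of each is met by at most a fraction $\delta$ of the hyperplanes.

**(G3)** (Arya, da Fonseca and Mount (2024).) Let $L$ be a convex body with centroid $0$ and let $0<\tau\le1$. Then $L$ can be covered by at most $A\tau^{-p}$ centrally symmetric convex bodies whose $2d$-fold dilates about their centres lie in $(1+\tau)L$. After changing $\tau$ by a constant factor, the condition on the centroid can be replaced by $B\subset L\subset2dB$.

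**(P1)** (Li, Long and Srinivasan (2001).) Let a class have VC dimension $V$, let $0<\nu\le1/2$ and $x>0$, and suppose that $\alpha=A\{(V\log(1/\nu)+x)/(n\nu)\}^{1/2}\le1$. With probability at least $1-e^{-x}$, all its members $D$ satisfy $|F_n(D)-F(D)|\le\alpha(F(D)+\nu)$.

**(P2)** (Relative VC inequalities, see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1.) Let a class have at most $e^V$ traces on any $2n$ points, and let $x\ge1$. With probability at least $1-e^{-x}$, all its members $D$ satisfy $|F_n(D)-F(D)|\le A\{F(D)(V+x)/n\}^{1/2}+A(V+x)/n$.

**(P3)** (Valiant and Valiant (2011); Jiao, Han and Weissman (2018).) There is $a_0>0$ such that for large $S$, every estimator of the total variation distance between a distribution on $S$ points and the uniform one, based on at most $a_0S/\log S$ observations, has worst-case mean error at least $a_0$.

We apply (P1) and (P2) only to semialgebraic families, so the events concerned are measurable.

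### Proofs of Section 2:

By (G1) and John's theorem, for $0<\eta\le1$ there is a family $\mathcal R_\eta$ of at most $\exp(A\eta^{-p})$ polytopes, each with at most $A\eta^{-p}$ facets, with the following property. For every convex body $K$, some affine image $P$ of a member satisfies

$$K\subset P\subset K^\eta,\qquad |P|\le(1+\eta)|K|.\tag{6.1}$$

For a polytope $R$ let $\operatorname{cone}R=\{t(x,1):x\in R,\ t\ge0\}$. Let $\mathcal P(N,\eta)$ consist of the polyhedra

$$\bigcap_{i=1}^N\{x:M_i(x,1)\in\operatorname{cone}R_i\},$$

where $R_i\in\mathcal R_\eta$ and the $M_i$ are arbitrary linear maps of $\mathbf R^{d+1}$. The class $\mathcal P(1,\eta)$ contains the polytopes in (6.1). Maps of rank one show that it also contains $\emptyset$, $\mathbf R^d$, all closed halfspaces and all hyperplanes.

Fix $R_1,\dots,R_N$. Membership of a point is then decided by the signs of $A\eta^{-p}$ linear forms in the entries of each $M_i$. So there are at most $(Al\eta^{-p})^{N(d+1)^2}$ traces on $l$ points, and the VC dimension is at most $AN\log(2N/\eta)$. The same bound holds for Boolean combinations of a bounded number of such sets.

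Let $\delta_j=2^{-j}$ and $\mathcal P_0=\{\emptyset\}$. Say that classes $\mathcal P_1,\mathcal P_2,\dots$ have *exponent* $\gamma>0$ if, for each $j\ge1$, the sets $P\setminus P'$ with $P,P'\in\mathcal P_{j-1}\cup\mathcal P_j$ can be divided into at most $\exp(A\delta_j^{-\gamma})$ classes of VC dimension at most $A\delta_j^{-\gamma}/j$. Let $\pi_n$ be $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-1/(1+\gamma)}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

**Lemma 6.1:** *Let the classes $\mathcal P_j$ have exponent $\gamma$ and let $c_0\ge1$; constants may depend on $\gamma$ and $c_0$. If $\delta=\delta_J\ge A\pi_n$, then the following holds with probability at least $1-e^{-an\delta^2}$. Whenever $\Delta\ge0$ and $P_j\in\mathcal P_j$ satisfy $F(P_j\triangle P_J)\le\Delta+c_0\delta_j$ for $1\le j\le J$, we have*

$$|F_n(P_J)-F(P_J)|\le\Delta/4+\delta .$$

**Proof:** Let $x=an\delta^2$ and $\alpha_j=A\{(\delta_j^{-\gamma}+x)/(n\delta_j)\}^{1/2}$. Then

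$$\sum_{j\le J}\alpha_j\le A\Big(\frac{\delta^{-1-\gamma}}n\Big)^{1/2}+A\Big(\frac x{n\delta}\Big)^{1/2},\qquad \sum_{j\le J}\alpha_j\delta_j\le\frac A{\sqrt n}\sum_{j\le J}\delta_j^{(1-\gamma)/2}+A\Big(\frac xn\Big)^{1/2}.$$

If $\delta/\pi_n$ is large and $a$ is small, these sums are at most $1/8$ and $\delta/(3c_0+2)$ respectively.

Apply (P1) with $\nu=\delta_j$ and take a union bound over the subclasses. Outside an event of probability $2^{-j}e^{-x}$, every difference $D$ at stage $j$ satisfies $|F_n(D)-F(D)|\le\alpha_j(F(D)+\delta_j)$. With $P_0=\emptyset$ we have $F(P_j\triangle P_{j-1})\le2\Delta+3c_0\delta_j$ for $1\le j\le J$. Telescoping gives

$$|F_n(P_J)-F(P_J)|\le\sum_{j\le J}\alpha_j\{2\Delta+(3c_0+2)\delta_j\}\le\Delta/4+\delta.\qquad\square$$

**Proof of Theorem 2.2:** Let $\mathcal P_j$ be the class of unions of $m$ members of $\mathcal P(1,\delta_j)$. These classes have exponent $p$, so that $\pi_n=\beta_n$. For $C\in\mathcal C_m$, apply (6.1) to each piece, using hyperplanes for flat pieces. This gives $C[j]\in\mathcal P_j\cap\mathcal C_m$ with

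$$C\subset C[j]\subset C^{\delta_j},\qquad |C[j]\setminus C|\le m\delta_j|C|.$$

We work on the event of Lemma 6.1 with $c_0=m(m+1)$. Fix $\lambda$ and a set $C\in\mathcal C_m$ with $\lambda|C|\le1$. Put $P=C[J]$ and $\Delta=E_m(\lambda)-H_\lambda(P)\ge0$. Since $H_\lambda(P[j])\le E_m(\lambda)$ and $\lambda|P|\le m+1$,

$$F(P[j]\setminus P)=H_\lambda(P[j])-H_\lambda(P)+\lambda|P[j]\setminus P|\le\Delta+c_0\delta_j .$$

The lemma, applied to $P[1],\dots,P[J-1],P$, gives

$$|H_{n,\lambda}(P)-H_\lambda(P)|\le\Delta/4+\delta.\tag{6.2}$$

Moreover, passing from $C$ to $P$ lowers $H_\lambda$ and $H_{n,\lambda}$ by at most $m\delta$.

First choose $C$ with $H_\lambda(C)\ge\max\{0,E_m(\lambda)-\delta\}$. Then $\lambda|C|\le1$ and $\Delta\le(m+1)\delta$, so (6.2) yields $E_{n,m}(\lambda)\ge E_m(\lambda)-A\delta$.

Next choose $C=\Gamma$. Again $\lambda|C|\le1$, and (6.2) yields

$$E_{n,m}(\lambda)-m\delta\le H_{n,\lambda}(P)\le E_m(\lambda)-\tfrac34\Delta+\delta .$$

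Hence $|E_{n,m}(\lambda)-E_m(\lambda)|\le A_1\delta$ and $\Delta\le A_1\delta$ for a constant $A_1\ge2$. Choosing $J$ with $A_1\delta_J\le\varepsilon<2A_1\delta_J$ proves (i). Part (ii) follows because $P\subset\Gamma^\varepsilon$ and $\lambda|\Gamma^\varepsilon\setminus P|\le m((1+\varepsilon)^d-1)$. $\square$

### Proofs of Section 3:

**Proof of Proposition 3.1:** We find $P$ in $\mathcal P(N+1,\eta)$, where $N=\lceil A\delta^{-q}\rceil$ and $\eta=2^{-d-1}/N$. Such a set is an intersection of at most $AN^{p+1}\le A\delta^{-r}$ halfspaces. We may assume $G(K)=1$ and $0\in\operatorname{int}K$.

*Step 1. There are open halfspaces $U_1,\dots,U_N$ which cover $\mathbf R^d\setminus K$ and satisfy $G(U_i)\le\delta$.*

Choose a finite multiset $X\subset K$ whose normalized counting measure is within $\delta/2$ of $G$ on all halfspaces, and whose convex hull has $0$ in its interior. Apply (G2), with $\delta/2$, to the hyperplanes $\{y:\langle x,y\rangle=1\}$, $x\in X\setminus\{0\}$, and to the cell containing $0$. The closure of this cell contains the polar body $K^\circ$. (General position can be arranged by perturbing $X$ within $K$ and passing to the limit.)

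Keep only the simplices whose interiors meet the cell. For a vertex $y$ of such a simplex, at most a fraction $\delta/2$ of $X$ lies in $U_y=\{x:\langle x,y\rangle>1\}$. Hence $G(U_y)\le\delta$. If $x\notin K$, then $\langle x,y\rangle>1$ for some $y\in K^\circ$, and therefore for some vertex $y$. This proves the claim.

Let $t=\max_i|K\cap U_i|$, and suppose that the maximum is attained at $i=1$.

*Step 2. For each $i$ there is $P_i\in\mathcal P(1,\eta)$ with $K\subset P_i$ and $|(P_i\setminus K)\cap U_i|\le t/N$.*

If $K\cap U_i=\emptyset$, take the complement of $U_i$. Otherwise move the origin to a point of $K$ lying deepest in $U_i$. Then $U_i=\{z<1\}$ for a linear form $z$ with $z\ge0$ on $K$. The projective map $\Theta(x)=x/(1+z(x))$ is injective on $\{z>-1\}$ and has Jacobian $(1+z)^{-d-1}$. For $x\in K$, the point $\Theta(x)$ lies on the segment $[0,x]$ and in $U_i$. Thus $\Theta(K)$ is a convex body of volume at most $t$.

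Let $R\supset\Theta(K)$ be given by (6.1), and put

$$P_i=\{x:(x,1+z(x))\in\operatorname{cone}R\}=\{x:z(x)>-1,\ \Theta(x)\in R\}.$$

On $\{-1<z<1\}$ the Jacobian is at least $2^{-d-1}$. Therefore

$$|(P_i\setminus K)\cap U_i|\le2^{d+1}|R\setminus\Theta(K)|\le2^{d+1}\eta t=t/N .$$

*Step 3.* Let $P=\big(\bigcap_iP_i\big)\setminus U_1$. Since the $U_i$ cover the complement of $K$, we have $|P\setminus K|\le t$. On the other hand, $K\setminus P=K\cap U_1$ has volume $t$ and mass at most $\delta$. $\square$

**Proof of Theorem 3.2:** Let $\mathcal P_j$ be the class $\mathcal P(N+1,\eta)$ of the preceding proof for $\delta=\delta_j$. These classes have exponent $r>1$. The conclusion of Proposition 3.1 also holds for flat sets, with $P$ a hyperplane. The class in the theorem is $\mathcal P_J$, where $\delta=\delta_J$ satisfies $7\delta\le\varepsilon<14\delta$. We work on the event of Lemma 6.1 with $c_0=2$.

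Let $P\in\mathcal P_J$ have $|P|\le v$, and put $\Delta(P)=Q(v)-F(P)$. Proposition 3.1 gives $P_j\in\mathcal P_j$ with $|P_j|\le v$ and $F(P\setminus P_j)\le\delta_j$. As $F(P_j)\le Q(v)$,

$$F(P_j\triangle P)=F(P_j)-F(P)+2F(P\setminus P_j)\le\Delta(P)+2\delta_j.\tag{6.3}$$

Hence $|F_n(P)-F(P)|\le\Delta(P)/4+\delta$.

By Proposition 3.1 with $G=F$, some such $P$ has $\Delta(P)\le2\delta$. Consequently

$$Q(v)-4\delta\le F_n(\hat K_v)\le Q(v)-\tfrac34\Delta(\hat K_v)+\delta .$$

By Proposition 3.1 with $G=F_n$, we also have $Q_n(v)-\delta\le F_n(\hat K_v)\le Q_n(v)$. Both assertions follow. $\square$

**Proof of Theorem 3.3:** *The construction.* Let $P_0$ be a cyclic polytope with $N\ge d+1$ vertices. It has $f\asymp N^q$ facets, all of them simplices. Over each facet erect a pyramid with its apex above the centroid of the facet. Give all pyramids the same volume $t$, so small that their union $K^*$ with $P_0$ is convex. Identify each pyramid affinely with a fixed regular simplex, and place in it the ellipsoid corresponding to a fixed interior ball. Let $K$ be the convex hull of $P_0$ and these ellipsoids. Put $W=K\setminus P_0$ and $w=|W|\asymp ft$.

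The set $K^*$ lies in the cone generated by any one pyramid at its apex. So the tangent hyperplanes of an ellipsoid, at the points of a fixed neighbourhood of its top, cut from $K^*$ only a part of that pyramid away from its base. These hyperplanes therefore support $K$, and small caps of the ellipsoid in that neighbourhood are caps of $K$.

Using caps of relative height $h\le a$, we obtain $2k$ disjoint sets $D_i\subset W$. Each is cut from $K$ by an open halfspace, and all have the same volume $u$, where

$$k\asymp N^qh^{-p},\qquad u/w\asymp h^{p+1}N^{-q},\qquad \mu:=ku/w\asymp h .$$

We take $h\le a/N$, so that $\mu\le1/(2N)$.

Let $\xi_1,\dots,\xi_{2k}\ge0$ have average 1. Let $F_\xi$ have mass $1/(2N)$ at each vertex of $P_0$, density $\xi_i/(2w)$ on $D_i$, and density $1/(2w)$ on the rest of $W$. For every convex $C$,

$$\text{either }C\text{ misses a vertex and }1-F_\xi(C)\ge\mu,\quad\text{or }|W\setminus C|\ge|K|-|C|.\tag{6.4}$$

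*Part (b).* Assume $nu/w\le1/2$. Group the caps in pairs, and give the pairs independently the weights $(0,2)$ or $(2,0)$ with equal probability. For $v=|K|-ku$ we have $Q(v)=1$. For later use, we allow $|\hat K|\le v+ku/4$.

Let $Z$ be the number of pairs containing an observation, so that $\mathbf EZ\le k/2$. The posterior mean of the density is at least $1/(2w)$ on $W$, except on $Z$ caps. By (6.4), the posterior mean of $1-F_\xi(\hat K)$ is at least $(3k/4-Z)u/(2w)$. Hence

$$\max_\xi\mathbf E[Q(v)-F_\xi(\hat K)]\ge\mu/8.\tag{6.5}$$

With $h=a/N$ and $N=\lceil An^{1/s}\rceil$, the assumption holds and $\mu\asymp n^{-1/s}$. Rescale so that $v=1$.

*Part (a).* Take the same parameters and $\xi\equiv1$. The number $Y$ of caps without observations has mean at least $3k/2$. Deleting these caps shows that $Q_n(|K|-Yu)=1$. By (6.4), $1-Q(|K|-Yu)\ge Yu/(2w)$, which has mean at least $3\mu/4$.

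*Part (c).* Let $\xi_i=2k\pi_i$ for a probability vector $\pi$, and let $\mathrm{TV}(\pi)$ be its total variation distance from the uniform vector. Then

$$\sup_{0\le z\le2ku}\Big\{Q(|K|-z)-1+\frac z{2w}\Big\}=\frac u{2w}\sum_i(1-\xi_i)^+=\mu\,\mathrm{TV}(\pi).$$

Here "$\le$" follows from (6.4), and equality is attained by deleting the caps with $\xi_i<1$. Thus $\hat Q$ yields a $[0,1]$-valued estimator of $\mathrm{TV}(\pi)$ with error at most $\sup_v|\hat Q-Q|/\mu$.

A sample from $F_\xi$ can be simulated from $2n\mu$ draws from $\pi$, except with probability at most $1/(n\mu)$. Take $h=a/N$ and $N=\lceil A(n\log n)^{1/s}\rceil$. Then $n\mu\to\infty$, and $2n\mu\le2a_0k/\log(2k)$ for large $n$ if $A$ is large. Now (P3) gives the assertion. $\square$

### Proofs of Section 4:

For an affine function $\phi$ write $\|\phi\|_D=\max_D|\phi|$.

**Lemma 6.2:** *Let $G$ be a probability measure on a convex body $D$, and let $M\ge2$. There is a compact $D'\subset D$ with $G(D')\ge1/2$ such that every affine $\phi$ satisfies*

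$$\max_{D'}\phi\le A\Big(\frac{\log M}M\Big)^{1/\kappa}\big(1+M\,G(\phi>0)\big)\,\|\phi\|_D .$$

**Proof:** Assume $B\subset D\subset dB$, so that $\|\nabla\phi\|\le\|\phi\|_D$. Let $\eta_j=A_12^j(\log M/M)^{1/\kappa}$ with $A_1$ large, and consider the at most $A\log M$ indices $j\ge0$ with $\eta_j\le1$. Let $D_j$ be the compact convex set of points of $D$ which lie in no open halfspace of mass at most $2^j/M$.

By (G1), $D_j$ lies in the interior of a polytope $P_j\subset D_j+\eta_jB$ with at most $A\eta_j^{-\kappa}$ facets. The part of $D$ on or beyond a given facet hyperplane is compact and convex, and it is covered by open halfspaces of mass at most $2^j/M$. By Helly's theorem, $d+1$ of them suffice. Since $\kappa\ge1$,

$$G(D\setminus P_j)\le A\eta_j^{-\kappa}2^j/M\le A/(A_1\log M).$$

If $D_j=\emptyset$, the same bound holds with $P_j=\emptyset$, by Helly's theorem applied to $D$. For large $A_1$, the set $D'=D\cap\bigcap_jP_j$ has mass at least $1/2$.

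Given $\phi$, take the least $j\ge0$ with $2^j/M\ge G(\phi>0)$. If $\eta_j\le1$, then $\phi\le0$ on $D_j$, and so $\max_{D'}\phi\le\eta_j\|\phi\|_D$. If $\eta_j>1$, this inequality is trivial. Finally, $2^j\le1+2MG(\phi>0)$. $\square$

**Proof of Proposition 4.2:** Assume $B\subset K\subset dB$. Let $h_K$ be the support function and $S_K$ the surface area measure of $K$. Then $d\sigma=h_K\,dS_K/(d|K|)$ defines a probability measure on the unit sphere. For unit vectors $u$ and compact sets $D$ put

$$\phi_u(x)=\frac{\langle x,u\rangle}{h_K(u)}-1,\qquad c(D)=\int\max_D\phi_u^+\,d\sigma(u).$$

For $K'=\operatorname{conv}(K\cup D)$, the mixed volume $\frac1d\int h_{K'}\,dS_K$ equals $(1+c(D))|K|$. By Minkowski's first inequality (Schneider (2014)), its $d$-th power is at least $|K|^{d-1}|K'|$. Thus $|K'|\le(1+c(D))^d|K|$. It is therefore enough to find a set $D'$ of the required mass with $c(D')\le\delta/(2d)$.

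*Step 1. Half of the mass lies at points of small cost.* By (G1) there is a polytope $P$ with at most $M/4$ facets and $K\subset P\subset(1+w)K$, where $w=AM^{-1/p}\le1$. The hypothesis on $G$ gives $G(P)\ge3/4$ and

$$\int_Pc(\{x\})\,dG(x)\le w\int G(\phi_u>0)\,d\sigma(u)\le w/M .$$

Put $t=4w/M=AM^{-1/b}$ and $L=\{x\in P:c(\{x\})\le t\}$. This is the intersection of $P$ with an illumination body in the sense of Werner (1994). It is convex, it satisfies $B\subset L\subset2dB$, and $G(L)\ge1/2$ by Markov's inequality. Since $M\ge A_0\delta^{-b}$, the ratio $t/\delta$ is as small as we wish if $A_0$ is large.

*Step 2. Choice of a cell.* Let $\tau=a\delta(M/\log M)^{1/\kappa}\le1$. Cover $L$ by bodies $D_i$ as in (G3), and partition $L$ into Borel sets $L_i\subset D_i$. Those with $G(L_i)\ge a\tau^\kappa$ have total mass at least $1/4$. Writing $G_i=G(\cdot\mid L_i)$, we have

$$\sum_iG(L_i)\int G_i(\phi_u>0)\,d\sigma(u)\le1/M .$$

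So there is an index $i$ with

$$G(L_i)\ge a\tau^\kappa,\qquad\int G_i(\phi_u>0)\,d\sigma(u)\le4/M.\tag{6.6}$$

Let $D=D_i$, and let $o$ be its centre.

*Step 3. The size of $\phi_u$ on the cell.* Choose $e_1,\dots,e_d\in D-o$ with maximal determinant. Every point of $D-o$ has coordinates in $[-1,1]$ in this basis. By (G3), the $2d$ points $z=(o\pm2de_j)/(1+\tau)$ lie in $L$. Hence $\psi(u)=\sum_z\phi_u^+(z)$ satisfies $\int\psi\,d\sigma\le2dt$.

Suppose that $\max_D\phi_u>0$, and let $\omega=\max_D\phi_u-\phi_u(o)$. Then $\phi_u(o)>-\omega$ and $\|\phi_u\|_D=|\phi_u(o)|+\omega$. It follows that

$$\max_{j,\pm}\phi_u(o\pm2de_j)\ge\phi_u(o)+2\omega\ge\tfrac12\|\phi_u\|_D .$$

Since $\phi_u((1+\tau)z)=(1+\tau)\phi_u(z)+\tau$, we obtain

$$\|\phi_u\|_D\le2\tau+4\psi(u).\tag{6.7}$$

*Step 4. Trimming the cell.* Let $D'$ be given by Lemma 6.2 for $G_i$ and $D$, and let $\zeta(u)$ be the factor multiplying $\|\phi_u\|_D$ there. By (6.7), for every $u$,

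$$\max_{D'}\phi_u^+\le\min\{1,\zeta(u)\}\,(2\tau+4\psi(u))\le2\tau\zeta(u)+4\psi(u).$$

Integration and (6.6) give

$$c(D')\le A\tau(\log M/M)^{1/\kappa}+8dt\le\delta/(2d),$$

provided the constant in $\tau$ is small and $A_0$ is large. Finally, $G(D')\ge G(L_i)/2\ge aM\delta^\kappa/\log M$. $\square$

**Proof of Theorem 4.1 (a):** Put $\ell=\log n$ and $\delta=A_1\rho_n\ell^2$. The number $\varepsilon$ will be a large multiple of $\delta$. We may assume that $\delta$ is small, since the assertion is trivial for $\varepsilon\ge1$.

The quantity $2+b(1-1/r)$ equals $19/9$, $9/4$ and $62/25$ for $d=2,3,4$, and it is always less than 3. So it is less than $\kappa+1=(d+1)/2$ for $d\ge4$, while $\kappa+1=2$ for $d\le3$. Consequently

$$n\delta^{\kappa+1}\ge A_2\ell^5,\qquad n\delta^{2+b(1-1/r)}\ge A_2\ell^2,\tag{6.8}$$

where $A_2$ can be made as large as we wish by the choice of $A_1$.

Let $\mathcal H_k$ be the class of intersections of at most $k$ closed halfspaces. By (P2) and a union bound, the following holds with probability at least $1-1/(2n)$. For all $k$ and all $D=P\setminus P'$ with $P,P'\in\mathcal H_k$,

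$$|F_n(D)-F(D)|\le A\{k\ell F(D)/n\}^{1/2}+Ak\ell/n.\tag{6.9}$$

Let $\mathcal H=\mathcal H_{k_*}\cap\mathcal C$ with $k_*=\lceil A\delta^{-\kappa}\rceil$. By (6.1), every $C\in\mathcal C$ lies in a member of $\mathcal H$ of volume at most $(1+\delta)|C|$. Let $Q^{\mathcal H}$ be the concentration function of $F$ over $\mathcal H$. Call $P'\in\mathcal H$ an *extension* of $P\in\mathcal H$ if $P'\supset P$ and $|P'|\le(1+\delta)^2|P|$. Put

$$\Delta(P)=Q^{\mathcal H}(|P|)-F(P),\qquad\Lambda(P)=\sup\{F(P'\setminus P):P'\text{ an extension of }P\}.$$

We claim that (6.9) implies

$$F_n(P)-F(P)\le\tfrac18\big(\Delta(P)+\Lambda(P)\big)+\delta\qquad\text{for all }P\in\mathcal H.\tag{6.10}$$

Write $\Delta$ and $\Lambda$ for short. If $P$ lies in a hyperplane $Y$, then $F(Y\setminus P)\le\Lambda$, and the claim follows from (6.8) and (6.9) applied to $Y$ and $Y\setminus P$. Now let $P$ be a convex body. We join $\emptyset$ to $P$ by a chain with a coarse and a fine part. Put $M_0=A_0\delta^{-b}$.

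*The coarse part.* For $k=1,2,4,\dots\le M_0$, Proposition 3.1 gives sets $P^{(k)}\in\mathcal H_{Ak}$ with $|P^{(k)}|\le|P|$ and $F(P\setminus P^{(k)})\le k^{-1/r}$. Here $P^{(1)}=\emptyset$. These sets belong to $\mathcal H$, because $b<\kappa$ and $\delta$ is small. As in (6.3),

$$F(P^{(k)}\triangle P)\le\Delta+2k^{-1/r}.$$

*The fine part.* For $M=M_0,2M_0,4M_0,\dots\le\delta^{-\kappa}$ we construct $P_M\supset P$ in $\mathcal H_{AM\ell}$ with

$$F(P_M\setminus P)\le A\ell(\Lambda+\delta)/(M\delta^\kappa).$$

Let $g=aM\delta^\kappa/\log M\le1$ be the bound in Proposition 4.2, and start with $R=\mathbf R^d$. Suppose that $F(R\setminus P)>(\Lambda+\delta)/g$, and let $G=F(\cdot\mid R\setminus P)$. The conclusion of Proposition 4.2 cannot hold for $P$ and $G$, because $K'$ would lie in an extension $P'$ with $F(P'\setminus P)>\Lambda$. So some open halfspace disjoint from $P$ has $G$-mass greater than $1/M$. Remove it from $R$ and repeat. Each removal multiplies $F(R\setminus P)$ by at most $1-1/M$, so the procedure stops after at most $\lceil M\log(1/\delta)\rceil$ steps. The final set $R$ is $P_M$.

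*Summation.* Apply (6.9) to the consecutive differences in the chain

$$P^{(1)},P^{(2)},P^{(4)},\dots,P_{M_0},P_{2M_0},\dots,P .$$

In each of the at most $A\ell$ fine steps, the number of halfspaces times the mass of the difference is at most $A\ell^2\delta^{-\kappa}(\Lambda+\delta)$. The bounds for the coarse steps increase geometrically, since $r>1$. At the step joining the two parts, the same product is at most $A\ell M_0(\Delta+M_0^{-1/r})+A\ell^2\delta^{-\kappa}(\Lambda+\delta)$. Altogether,

$$F_n(P)-F(P)\le A\Big(\frac{\ell^5\delta^{-\kappa}(\Delta+\Lambda+\delta)}n\Big)^{1/2}+A\Big(\frac{\ell^2M_0^{1-1/r}}n\Big)^{1/2}+\frac{A\ell^3\delta^{-\kappa}}n .$$

Together with (6.8), this proves (6.10).

*A lower bound for the empirical maximum.* For $j=1,\dots,n-1$, choose a set $C_j\in\mathcal H$ of least volume with $F(C_j)\ge j/n$. Such a set exists: along a minimizing sequence we may assume that the defining halfspaces converge, and then mass is upper and volume lower semicontinuous. By Hoeffding's inequality, with probability at least $1-1/(2n)$ we have $F_n(C_j)\ge j/n-\delta/2$ for all $j$.

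Fix $v$, and let $\hat P$ maximize $F_n$ over the members of $\mathcal H$ of volume at most $(1+\delta)v$. On the event just described,

$$Q(v)\le Q^{\mathcal H}((1+\delta)v)\le F_n(\hat P)+\delta,\qquad Q_n(v)\le F_n(\hat P)\le Q_n((1+\delta)v).\tag{6.11}$$

In particular $\Delta(\hat P)\le F_n(\hat P)-F(\hat P)+\delta$. Inserting this in (6.10) gives

$$F_n(\hat P)-F(\hat P)\le\Lambda(\hat P)/7+2\delta .$$

*The estimator.* Let $\tilde K_v$ be an extension of $\hat P$ with the largest empirical mass. By (6.8) and (6.9), every difference $D$ of members of $\mathcal H$ satisfies $F_n(D)\ge\frac34F(D)-\delta$ and $F(D)\ge\frac34F_n(D)-\delta$. Hence $F(\tilde K_v\setminus\hat P)\ge\Lambda(\hat P)/2-2\delta$. Therefore

$$F(\tilde K_v)\ge F_n(\hat P)-4\delta,\qquad|\tilde K_v|\le(1+\delta)^3v .$$

All the assertions follow from this and (6.11). $\square$

**Proof of Theorem 4.1 (b):** For $d\ge4$, use the construction in the proof of Theorem 3.3 with $N=d+1$, a fixed $t$, and $h=an^{-2/(d+1)}$. Then $nu/w\le1/2$ and $ku/v\asymp\mu\asymp\rho_n$, so (6.5) gives the assertion. Now let $d\le3$, so that $\rho_n=n^{-1/(2+b^2)}$.

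*The geometry.* Put $t=\rho_n$ and $h=t^{1/(d+1)}$. Let $P_0$ be the convex hull of a maximal $h$-separated subset of the unit sphere. It has $M\asymp h^{1-d}=t^{-b}$ vertices, it contains $(1-Ah^2)B$, and its facets have diameter at most $Ah$.

Choose $2k\asymp M$ unit vectors at mutual distance at least $A_3h$, where $A_3$ is a large constant. On the corresponding rays choose points $x_i$, the *spikes*, such that $S_i=\operatorname{conv}(P_0\cup\{x_i\})\setminus P_0$ has volume $t$. Comparison with the two balls shows that $\|x_i\|\le1+Ah^2$. So the facets visible from $x_i$ lie within distance $Ah$ of $x_i$. For large $A_3$, the $S_i$ are disjoint, no vertex lies on facets visible from two different spikes, and every segment $[x_i,x_j]$ meets $P_0$. The last property allows one to eliminate all spikes but one from any convex combination. Hence $P_0\cup\bigcup_{i\in I}S_i$ is convex for every index set $I$.

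Suppose that a convex set $C$ omits exactly $j\le aM$ vertices and contains $l$ spikes. We claim that

$$|C|\ge|P_0|+t\,(l-Aj^{1/b}).\tag{6.12}$$

This is clear for $j=0$. For $j\ge1$, a spherical cap containing at most $j$ vertices has radius at most $Ahj^{1/(d-1)}$. Thus $C\supset(1-Ah^2j^{2/(d-1)})B$. Also, $C$ contains the pyramid from the origin over every facet with no omitted vertex, and the other facets subtend a solid angle of at most $Ajh^{d-1}$. So $|P_0\setminus C|\le Atj^{1/b}$. Finally, $C$ contains at least $l-j$ of the sets $S_i$. This proves (6.12).

*The distributions.* Let $\mu=a_1M^{-2/(d+1)}$ and $\zeta=a_2\{k/(n\mu)\}^{1/2}$, with small constants $a_1,a_2$. Since $k\mu\asymp M^b\asymp t^{-b^2}$, we have $\zeta\mu\asymp t$. In particular $\zeta\mu M\to0$ and $\zeta\to0$.

For $\omega\in\{-1,1\}^k$, let $F_\omega$ give mass $(1-\mu)/M$ to each vertex, mass $(1+\zeta\omega_i)\mu/(2k)$ to $x_{2i-1}$, and mass $(1-\zeta\omega_i)\mu/(2k)$ to $x_{2i}$. Let $v=|P_0|+kt\asymp1$. Taking the heavier spike from each pair shows that

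$$Q(v)\ge Q_0:=1-\mu+(1+\zeta)\mu/2 .$$

Let $C$ be convex with $|C|\le v+t/2$, and let $j$ and $l$ be as above. There are three cases.

1. If $j>4\mu M$, then $F_\omega(C)\le1-j/(2M)\le Q_0-1/(4M)$.

2. If $1\le j\le4\mu M$, then (6.12) gives $l\le k+Aj^{1/b}$. Since $\mu(\mu M)^{2/(d-1)}=a_1^{1/b}$ is small,
$$F_\omega(C)\le Q_0-\frac j{2M}+\frac{A\mu j^{1/b}}k\le Q_0-\frac jM\Big(\frac12-A\mu(\mu M)^{2/(d-1)}\Big)\le Q_0-\frac1{4M}.$$

3. If $j=0$, then $l\le k$. If $C$ omits $g$ heavy spikes, it contains at most $g$ light ones, and $F_\omega(C)\le Q_0-g\zeta\mu/k$.

Guess $\omega_i=1$ if $x_{2i-1}\in C$, and $\omega_i=-1$ otherwise. Let $e\le k$ be the number of wrong guesses. In the third case $e\le2g$. Since $\zeta\mu\le1/(2M)$ for large $n$, in all three cases

$$Q(v)-F_\omega(C)\ge e\,\zeta\mu/(2k).$$

Distributions whose indices differ in one coordinate have squared Hellinger distance at most $A\zeta^2\mu/k=Aa_2^2/n$. For small $a_2$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\max_\omega\mathbf Ee\ge k/4$ for $C=\hat K$. The risk is thus at least $\zeta\mu/8\ge at$. Rescaling to $v=1$ finishes the proof. $\square$

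### Proofs of Section 5:

**Proof of Theorem 5.1:** Part (a) follows from Theorem 2.2 (i), applied to $\mathcal C_k$ and $\mathcal C_m$.

For (b), condition on the first half of the sample. Since $\mathbf EE'_{n,k}(\lambda)\ge E_k(\lambda)$, the conditional mean of $S_n$ is at most $E_m(\hat\lambda)-E_k(\hat\lambda)=0$. Changing one observation in the second half changes $S_n$ by at most $2/n$. The bounded differences inequality gives $\mathbf P(S_n>c_\alpha)\le\exp(-nc_\alpha^2/2)=\alpha$.

For (c), apply Theorem 2.2 to the first half for $\mathcal C_k$ and $\mathcal C_m$. On the resulting event,

$$H_{\hat\lambda}(\Gamma^\varepsilon)-E_k(\hat\lambda)\ge E_m(\hat\lambda)-E_k(\hat\lambda)-A\varepsilon\ge T(F)-(A+4)\varepsilon .$$

Now apply Theorem 2.2 to the second half for $\mathcal C_k$, and Hoeffding's inequality to $F_n'(\Gamma^\varepsilon)$. Outside four events, each of probability at most $e^{-an\varepsilon^2}$, we obtain $S_n\ge T(F)-(A+6)\varepsilon$. $\square$
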